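\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vecone}{\mathbf{1}}
\newcommand{\veczero}{\mathbf{0}}
\newcommand{\Lnat}{{L$^{\natural}$}}
\newcommand{\Mnat}{{M$^{\natural}$}}
\newcommand{\LLnat}{{L$^{\natural}_{2}$}}
\newcommand{\MMnat}{{M$^{\natural}_{2}$}}
\newcommand{\MM}{{M$_{2}$}}

\begin{document}

\title{Lower Bounds on the Bounded Summand\\
in the Minkowski Decomposition\\
of an Integrally Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Murota and Tamura proved that every integrally convex set is the
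Minkowski sum of a bounded and a conic integrally convex set.
This paper shows that integral convexity of the bounded summand
can have a doubly exponential cost.
For every odd $r\ge 7$ we construct a set, in dimension exponential in $r$,
that has a bounded summand with $r$ points, while every integrally convex one
has at least $2^{2^{r-2}/r}$ points.
We also construct a box-integer polyhedron with $r$ vertices whose
box-integer bounded summands all have dimension at least $2^{r-2}$.
For integrally convex subsets of $\ZZ^n$ with a pointed convex hull and
a bounded summand of at most $n^{\varepsilon}$ points,
where $\varepsilon>0$ is fixed, the smallest integrally convex
bounded summand has $n^{\Theta(n)}$ points in the worst case.
\end{abstract}

{\bf Keywords}:
Discrete convex analysis, Integrally convex set, Box-integer polyhedron,
\MM-convex set, \LLnat-convex set, Minkowski sum.

\section{Introduction}
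\label{SCintro}

A pointed polyhedron is the Minkowski sum of the convex hull of its vertices
and its characteristic cone.
Thus a polyhedron with few vertices has a simple bounded summand.
The purpose of this paper is to find out how much of this simplicity survives
when the bounded summand is required to be discretely convex.

Integral convexity originates with Favati--Tardella \cite{FT90},
and it is the common framework for the main classes of sets in
discrete convex analysis \cite{Fuj05,Mur03,MT23surv}.
The convex hulls of integrally convex sets are exactly the box-integer polyhedra.
Murota--Tamura \cite{MT23dec} proved that a box-integer polyhedron $P$
can be written as $P=Q+C$ with a box-integer polytope $Q$ and a box-integer cone $C$,
and that an integrally convex set $S$ can be written as $S=T+G$
with integrally convex sets $T$ and $G$, where $T$ is bounded and $G=C\cap\ZZ^n$.
They also obtained decompositions within several subclasses.
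The summands $Q$ and $T$ are produced by intersecting $P$ and $S$ with a large box,
which may contain far more points than the decomposition needs.
It is natural to ask whether a better choice would make $Q$ and $T$
comparable in size to the smallest summands available without discrete convexity.
We show that no such choice exists in general.

Our first main result, Theorem~\ref{THpoly}, concerns polyhedra.
For every $r\ge3$ there is a box-integer polyhedron with $r$ vertices
for which every box-integer $Q$ has dimension at least $2^{r-2}$.
In comparison, the convex hull of the vertices has dimension at most $r-1$.

Our second main result, Theorem~\ref{THset}, concerns discrete sets.
For every odd $r\ge7$ there is an integrally convex set,
a disjoint union of $r$ translates of $G$,
for which every integrally convex $T$ has at least $2^{2^{r-2}/r}$ points.
In both theorems the ambient dimension $n$ is exponential in $r$.
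In terms of $n$, Theorem~\ref{THtight} determines the worst-case size of $T$
to be $n^{\Theta(n)}$, even for sets with a pointed convex hull
that are unions of at most $n^{\varepsilon}$ translates of $G$.
Intersection with a box is therefore optimal in the worst case,
up to the constant in the exponent.

These examples are intersections of two M-convex sets or polyhedra.
For a single \Mnat-convex set with a pointed convex hull,
the cost of an \Mnat-convex summand is only singly exponential
(Theorem~\ref{THmnat}).
For \LLnat-convex sets and summands it can again be doubly exponential
(Theorem~\ref{THltwo}).

There are two difficulties in the proof.
First, integrally convex sets are not closed under intersection,
so there is no integrally convex hull to compute
(see also Kimura--Makino--Yamada--Yoshizumi \cite{KMYY26}).
We work in a subspace where the relevant half-integer points can be rounded
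in only one way, and show that the forced points form a Boolean algebra.
Second, the points that generate this algebra must come from the few vertices
of a box-integer polyhedron.
We place them on a path and use extra coordinates
to make the remaining directions unbounded.

To our knowledge, the size of the bounded summand has not been
bounded from below before.
Related quantitative results treat other objects, namely
the proximity distance (Moriguchi--Murota--Tamura--Tardella \cite{MMTT19})
and the Hilbert bases of simplicial box-integer cones
(Chervet--Grappe--Vall\'ee \cite{CGV25}).
The cones in our examples are simplicial and unimodular,
so the growth does not come from Hilbert bases.
Our starting point, Lemma~\ref{LMlocal}, is a local form of the connection
between box-integrality and total unimodularity developed by
Chervet--Grappe--Robert \cite{CGR21},
combined with the classical parity property of regular subspaces
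(see Tutte \cite{Tut56}).
The idea that many distinct coordinates force a large dimension
goes back to Heller \cite{Hel57}.

The paper proceeds as follows.
Section~\ref{SCprelim} collects the definitions and known facts.
Section~\ref{SCresult} states the results for polyhedra, for discrete sets,
and for subclasses.
Section~\ref{SCproof} contains the proofs,
and Section~\ref{SCconcl} lists what remains open.

\section{Preliminaries}
\label{SCprelim}

We write $[k]=\{1,2,\ldots,k\}$, with $[0]=\emptyset$.
The convex hull of a set $S$ is denoted by $\overline{S}$,
the all-one vector by $\vecone$, and $\sum_{i\in X}x_i$ by $x(X)$.

\subsection{Polyhedra}

Our terminology is that of \cite{Sch86}.
The {\em characteristic cone} of a nonempty polyhedron
$P=\{x\mid Ax\le b\}$ is $C=\{d\mid Ad\le\veczero\}$.
It is the only polyhedral cone that can occur in a decomposition
of $P$ into a polytope and a cone.
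The polyhedron is {\em pointed} if it has a vertex.
In that case its vertices and bounded edges form a connected graph.

A polyhedron is {\em box-integer} if its intersection with each
{\em integral box} $\{x\mid l\le x\le u\}$, $l,u\in\ZZ^n$,
has only integer vertices.
We use the following known fact (see \cite{MM19}).

\begin{lemma}\label{LMproj}
Let $Q$ be a box-integer polytope, and let $\pi$ be a map that deletes
some coordinates and changes the signs of some of the others.
Then $\pi(Q)$ is box-integer, and each of its integer points
is the image of an integer point of $Q$.
\end{lemma}
\begin{proof}
For every integral box $B$ there is an integral box $B'$ with
$\pi(Q)\cap B=\pi(Q\cap B')$, and $Q\cap B'$ has integer vertices.
For the second assertion let $B$ be a single point.
\end{proof}

A nonzero vector of a linear subspace $W$ is {\em elementary}
if its support is minimal among the nonzero vectors of $W$.
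Every vector of $W$ whose support lies in that of an elementary vector $g$
is a multiple of $g$.
If $x\in W$ and $x_j\ne0$, then there is an elementary vector $g$ of $W$ with
\begin{equation}\label{conformal}
g_j\ne0,\qquad g_ix_i>0\ \text{ whenever } g_i\ne0
\end{equation}
(Rockafellar \cite{Roc69}).

\subsection{Integrally convex sets}

A nonempty set $S\subseteq\ZZ^n$ is {\em integrally convex} if every
$x\in\overline S$ is a convex combination of points $z\in S$
with $\|x-z\|_\infty<1$.
This holds if and only if $\overline S$ is a box-integer polyhedron
and $S=\overline S\cap\ZZ^n$.
Every edge of $\overline S$ is then parallel to a $\{-1,0,1\}$-vector
\cite[Section 2.3]{MT23surv}.
A set is {\em conic} if its convex hull is a cone.

\begin{theorem}[Murota--Tamura \cite{MT23dec}]\label{THmt}
Let $S\subseteq\ZZ^n$ be integrally convex, let $C$ be the characteristic cone
of $\overline S$, and let $G=C\cap\ZZ^n$.
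Then $C$ is box-integer and is generated by $\{-1,0,1\}$-vectors.
Moreover, $\overline S=Q+C$ for some box-integer polytope $Q$,
and $S=T+G$ for some bounded integrally convex set $T$.
\end{theorem}

The letters $C$ and $G$ keep this meaning throughout.
If $S=T+G'$ with $T$ finite and $G'$ a conic integrally convex set,
then $\overline{G'}=C$ and hence $G'=G$.
Thus only the bounded summand can be chosen.

We need the following standard facts about subclasses of
integrally convex sets \cite{Fuj05,Mur03}.
The convex hull of a set in one of these classes
is called a polyhedron of that class.
\begin{itemize}
\item
Let $\mathcal D$ be a family of subsets of $[n]$ that contains $\emptyset$ and $[n]$
and is closed under union and intersection,
and let $f:\mathcal D\to\ZZ$ be submodular with $f(\emptyset)=0$.
The integer points of the {\em base polyhedron}
$\{x\mid x(X)\le f(X)\ (X\in\mathcal D),\ x([n])=f([n])\}$
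form an {\em M-convex set}.
Direct products of base polyhedra are base polyhedra.
A nonempty intersection of two M-convex sets is {\em \MM-convex}.
It is integrally convex, and its convex hull is the intersection
of the two base polyhedra.

\item
An {\em \Mnat-convex set} is obtained from an M-convex set
by deleting one coordinate.
Its convex hull is described by integer lower and upper bounds
on sums $x(X)$, and its edges are parallel to unit vectors
or to differences of two unit vectors.
A nonempty intersection with an integral box is again \Mnat-convex.

\item
An {\em \Lnat-convex set} is a nonempty set of integer points
described by integer bounds on coordinates $x_i$ and on differences $x_i-x_j$.
The same inequalities describe its convex hull,
whose edges are parallel to $\{0,1\}$-vectors.
Deleting coordinates preserves \Lnat-convexity.
The Minkowski sum of two \Lnat-convex sets is called {\em \LLnat-convex};
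it is integrally convex.
\end{itemize}

\subsection{Irreducible points}

Let $S$ be an integrally convex set with a pointed convex hull.
Call $x\in S$ {\em irreducible} if $x-g\notin S$
for all $g\in G\setminus\{\veczero\}$.
Since $S\cap(x-C)$ is finite, every $x\in S$ is the sum
of an irreducible point and a member of $G$.
Hence $S=T+G$ holds if and only if $T$ is a subset of $S$
containing all the irreducible points.
We shall compare the two numbers
\begin{align*}
r(S)&=\min\{\,|T| \mid S=T+G\,\},\\
\kappa(S)&=\min\{\,|T| \mid S=T+G,\ T\text{ is integrally convex}\,\}.
\end{align*}
The first is the number of irreducible points.
Both are finite by Theorem~\ref{THmt}.

\begin{example}\label{EXsmall}
Let $S=\{x\in\ZZ^3\mid x_1+x_2=x_3,\ x_1\le1,\ x_2\ge0,\ 0\le x_3\le2\}$.
Then $G$ is generated by $(-1,1,0)$, and the irreducible points are
$(0,0,0)$, $(1,0,1)$, and $(1,1,2)$.
Their convex hull contains $(1/2,1/2,1)$.
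The only points of $S$ at $\ell_\infty$-distance less than one from it
are $(1,0,1)$ and $(0,1,1)$, so an integrally convex $T$ must contain both.
We have $r(S)=3$ and $\kappa(S)=4$.
\end{example}

\begin{lemma}\label{LMtree}
Let $S$ be an integrally convex set with a pointed convex hull.
The vertices of $\overline S$ are connected by a tree of at most $r(S)-1$ segments,
each of which lies on an edge of $\overline S$ and joins two integer points
differing by a $\{-1,0,1\}$-vector.
\end{lemma}
\begin{proof}
Suppose that $x\in S$ and $x-g\in S$ for a nonzero $g\in G$.
Every face containing $x$ then contains $x\pm g$, and hence the whole ray $x+\RR_+g$.
Thus all integer points on bounded faces are irreducible.
Take a spanning tree of the graph of vertices and bounded edges,
and subdivide it at its integer points.
The resulting tree has at most $r(S)$ nodes.
\end{proof}

\section{Results}
\label{SCresult}

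\subsection{Lower bounds for box-integer polyhedra}

Our main lower bounds rest on two propositions,
which are proved in Sections \ref{SCprfforce} and \ref{SCprfreal}.
They share the following data.
Let $\rho\ge2$ and $m\ge1$, and let $J_1,\ldots,J_m$ be distinct nonempty subsets
of $\{2,3,\ldots,\rho\}$. Define
\begin{align*}
H&=\{(s,y,z)\in\RR\times\RR^m\times\RR^m\mid y+z=s\vecone\},\\
w^k&=\bigl(k,\ (|[k]\cap J_i|)_{i\in[m]},\ (|[k]\setminus J_i|)_{i\in[m]}\bigr)\in H
\qquad(k=0,1,\ldots,\rho),\\
D_i&=\{k\in[\rho-1]\mid \text{exactly one of $k$ and $k+1$ belongs to $J_i$}\},
\end{align*}
and let $\bar w=(w^0+w^1+\cdots+w^\rho)/(\rho+1)$.

The first proposition says that these $\rho+1$ points, suitably scaled,
force a cube of dimension $m$.

\begin{proposition}\label{PRforce}
Let $\alpha$ and $\ell$ be positive integers such that
$\alpha\bar w$ is an integer vector.
Let $Q\subseteq H$ be a box-integer polytope containing
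$\alpha\ell w^k$ for $k=0,1,\ldots,\rho$. Then
\[
\alpha\ell\bar w\pm(\ell,\ y,\ \ell\vecone-y)\in Q
\qquad\text{for all } y\in\{0,1,\ldots,\ell\}^m .
\]
In particular, $Q$ has dimension $m+1$ and contains
at least $2(\ell+1)^m$ integer points.
\end{proposition}

The second proposition realizes these points in a polyhedron with few vertices.

\begin{proposition}\label{PRreal}
Let $R$ be a positive integer and $n=\sum_{i=1}^m(|D_i|+5)$.
There are an \MM-convex set $S\subseteq\ZZ^n$ with a pointed convex hull $P$,
points $v(0),v(1),\ldots,v(R\rho)\in S$, and a map $\pi$
of the kind in Lemma~\ref{LMproj}, with the following properties.

\noindent{\rm(1)}
The monoid $G$ is generated by linearly independent vectors,
$S$ is the disjoint union of the sets $v(s)+G$,
and the points $v(s)$ are the irreducible points of $S$.

\noindent{\rm(2)}
The vertices of $P$ are the points $v(Rk)$ with
$k\in\{0,\rho\}\cup D_1\cup\cdots\cup D_m$.

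\noindent{\rm(3)}
If $P=Q+C$ with a polytope $Q$, then $\pi(Q)$ lies in $H$
and contains $Rw^0,\ldots,Rw^\rho$.

\noindent{\rm(4)}
If $R=1$ and $D_1\cup\cdots\cup D_m=[\rho-1]$, then the points $v(s)$
are the vertices of a simplex that contains no other integer point.
\end{proposition}

Together they give the lower bound for polyhedra.

\begin{theorem}\label{THpoly}
For every $r\ge3$ there is an \MM-convex, and hence box-integer,
polyhedron $P\subseteq\RR^n$ with $n\le(r+3)2^{r-2}$ and exactly $r$ vertices
such that every box-integer polytope $Q$ with $P=Q+C$ has the following properties.

\noindent{\rm(1)}
The dimension of $Q$ is at least $2^{r-2}$,
and $Q$ contains at least $2^{2^{r-2}}$ integer points.

\noindent{\rm(2)}
If $Q$ lies in a box with sides of length at most $\Delta$,
then $Q$ has at least $\exp\bigl((2^{r-2}-1)/(2\Delta^2)\bigr)$ vertices.
\end{theorem}
\begin{proof}
Let $\rho=r-1$, and let $J_1,\ldots,J_m$ be all the nonempty subsets
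of $\{2,\ldots,\rho\}$, so that $m=2^{r-2}-1$.
Take $P$ from Proposition~\ref{PRreal} with $R=r$.
We have $|D_i|\le r-2$, and the sets $D_i$ cover $[\rho-1]$.
This gives the bound on $n$ and the number of vertices.
By Lemma~\ref{LMproj}, Proposition~\ref{PRforce} applies to $\pi(Q)$
with $\alpha=r$ and $\ell=1$, and (1) follows.

For (2), let $N$ be the number of vertices of $Q$,
and let $Q'$ be the projection of $\pi(Q)$ to the coordinates $y$,
translated so that $Q'\subseteq[-\Delta/2,\Delta/2]^m$.
Choose $\sigma\in\{-1,1\}^m$ uniformly at random, and let $E$ be the
expectation of $\max\{\sigma^\top y\mid y\in Q'\}$.
Since $Q'$ contains a translate of $[0,1]^m$, we have $E\ge m/2$.
For $N$ vectors of Euclidean norm at most $\lambda$,
the expected maximum of their inner products with $\sigma$ is at most
$\lambda\sqrt{2\ln N}$ (Massart \cite{Mas00}).
Hence $m/2\le(\Delta\sqrt m/2)\sqrt{2\ln N}$, that is, $\ln N\ge m/(2\Delta^2)$.
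\end{proof}

\begin{remark}
The vertices of this polyhedron lie in a box with sides of length $r(r-1)$.
By (2), the polytope $P\cap B$ used in \cite{MT23dec} has
doubly exponentially many vertices when $B$ is this box,
or any larger integral box with sides of length at most $2^{r/3}$.
For an unrestricted $Q$, (1) gives more than $2^{r-2}$ vertices.
\end{remark}

\subsection{Lower bounds for integrally convex sets}

For discrete sets the gap is doubly exponential
in the number of irreducible points.

\begin{theorem}\label{THset}
For every odd $r\ge7$ there is an \MM-convex, and hence integrally convex,
set $S\subseteq\ZZ^n$ with a pointed convex hull and $n=2^{\Theta(r)}$ such that
\[
r(S)=r,\qquad \kappa(S)\ge 2^{\,2^{r-2}/r},\qquad \kappa(S)\ge2^{\,n/(r+3)}.
\]
Moreover, $G$ is generated by linearly independent vectors,
$S$ is a disjoint union of $r$ translates of $G$,
and the irreducible points are the vertices of a simplex
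containing no other integer point.
\end{theorem}

The last assertion shows that $r$ points still suffice if we only require
$T=\overline T\cap\ZZ^n$. The whole gap is caused by integral convexity.

The next theorem shows that, in terms of $n$, the method of \cite{MT23dec}
can be improved in the worst case only by a constant factor in the exponent.
Part (1) is the argument of \cite{MT23dec}
combined with Carath\'eodory's theorem and Lemma~\ref{LMtree}.

\begin{theorem}\label{THtight}
\quad

\noindent{\rm(1)}
Every integrally convex set $S\subseteq\ZZ^n$ with a pointed convex hull
satisfies $\kappa(S)\le(r(S)+2n)^n$.

\noindent{\rm(2)}
For every $\varepsilon>0$ there is $\gamma>0$ such that, for all sufficiently large $n$,
some \MM-convex set $S\subseteq\ZZ^n$ with a pointed convex hull satisfies
$r(S)\le n^\varepsilon$ and $\kappa(S)\ge n^{\gamma n}$.
\end{theorem}

By (1), an ambient dimension exponential in $r$
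is unavoidable in Theorem~\ref{THset}.
The two theorems are proved in Sections \ref{SCprfset} and \ref{SCprftight}.

\subsection{Decompositions within subclasses}

Murota--Tamura \cite{MT23dec} also showed that the summands can be chosen
within the class of the given set, for several classes.
The lower bounds above apply to their theorems for \MM-convex and \MMnat-convex sets
(intersections of two \Mnat-convex sets),
since our examples belong to both classes
and the summands in question are integrally convex.
The intersection is essential for the doubly exponential growth.

\begin{theorem}\label{THmnat}
\quad

\noindent{\rm(1)}
Every \Mnat-convex set $S$ with a pointed convex hull can be written as $S=T+G$
with an \Mnat-convex set $T$ of at most $4^{r(S)-1}$ points.

\noindent{\rm(2)}
For every $r\ge3$ there is such a set $S$ with $r(S)=r$ for which
every \Mnat-convex $T$ with $S=T+G$ has at least $2^{r-1}$ points.
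\end{theorem}

For pointed \LLnat-convex polyhedra with $r$ vertices, the least dimension of
an \LLnat-convex bounded summand is $2^{\Theta(r)}$ in the worst case.

\begin{theorem}\label{THltwo}
\quad

\noindent{\rm(1)}
Every \LLnat-convex polyhedron $P$ with $r\ge1$ vertices can be written as $P=Q+C$
with an \LLnat-convex polytope $Q$ of dimension less than $2^{r-1}$.

\noindent{\rm(2)}
Let $r\ge3$, $n=2^{r-1}-1$, and $d=2^{(r-1)/2}/r^2$.
There is an \LLnat-convex set $S\subseteq\ZZ^n$ with $r$ irreducible points,
which are the vertices of $\overline S$, such that every \LLnat-convex polytope $Q$
with $\overline S=Q+C$ has dimension at least $d$
and contains at least $2^d$ integer points.
In particular, every \LLnat-convex $T$ with $S=T+G$ has at least $2^d$ points.
\end{theorem}

The proofs are in Sections \ref{SCprfmnat} and \ref{SCprfltwo}.

\section{Proofs}
\label{SCproof}

Propositions \ref{PRforce} and \ref{PRreal} are independent of each other.
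Theorem~\ref{THset} and Theorem~\ref{THtight}(2) use both of them.
Theorem~\ref{THmnat}(2) uses one block of the construction
in Section~\ref{SCprfreal}, and Theorem~\ref{THltwo} has its own construction.

\subsection{Proof of Proposition~\ref{PRforce}}
\label{SCprfforce}

We begin with a property of arbitrary box-integer polytopes.

\begin{lemma}\label{LMlocal}
Let $F$ be a face of a box-integer polytope $Q$,
let $o$ be an integer point in the relative interior of $F$,
and let $W$ be the linear span of $F-o$.

\noindent{\rm(1)}
If $g$ is an elementary vector of $W$ with $\|g\|_\infty=1$,
then $g$ is a $\{-1,0,1\}$-vector and $o\pm g\in Q$.

\noindent{\rm(2)}
Every integer vector of $W$ is congruent modulo $2$
to a $\{-1,0,1\}$-vector of $W$.
\end{lemma}
\begin{proof}
(1) Let $B$ be the integral box of all points $o+x$ such that
each $x_i$ lies between $0$ and $\operatorname{sign}(g_i)$.
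If $o+x\in F\cap B$, then $x\in W$ and the support of $x$ lies in that of $g$.
Hence
\[
F\cap B=\{o+\lambda g\mid 0\le\lambda\le\lambda^*\}
\]
for some $\lambda^*\le1$, and $\lambda^*>0$
because $o$ is in the relative interior of $F$.
This segment is a face of $Q\cap B$, so $\lambda^*g$ is an integer vector.
Thus $\lambda^*=1$. The same argument applies to $-g$.

(2) Among the integer vectors of $W$ in a given class modulo $2$,
take $x$ with the least $\ell_1$-norm. Suppose $|x_j|\ge2$.
Take an elementary vector $g$ satisfying \eqref{conformal}.
By (1) we may assume that it is a $\{-1,0,1\}$-vector.
Then $|x_i-2g_i|\le|x_i|$ for all $i$, with strict inequality for $i=j$.
This contradicts the choice of $x$.
\end{proof}

For $\tau\in\{0,1\}^m$ put $c(\tau)=(1,\tau,\vecone-\tau)\in H$.
For $k\in[\rho]$ define $\tau^k\in\{0,1\}^m$ by letting
$\tau^k_i=1$ if and only if $k\in J_i$. Then
\begin{equation}\label{steps}
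w^k-w^{k-1}=c(\tau^k),\qquad \tau^1=\veczero .
\end{equation}

\begin{lemma}\label{LMbool}
In Lemma~\ref{LMlocal}, suppose that $Q\subseteq H$ and that
$W$ contains $c(\tau^1),\ldots,c(\tau^\rho)$.
Then $o\pm c(\tau)\in Q$ for every $\tau\in\{0,1\}^m$.
\end{lemma}
\begin{proof}
Let $\mathcal A=\{\tau\in\{0,1\}^m\mid c(\tau)\in W\}$.
It contains $\tau^1=\veczero$.
We write $\oplus$ for addition modulo $2$ and $\wedge$ for the componentwise minimum.

Let $\sigma,\tau\in\mathcal A$.
By Lemma~\ref{LMlocal}(2), the vector $c(\sigma)+c(\tau)-c(\veczero)$
is congruent modulo $2$ to a $\{-1,0,1\}$-vector $(s,y,z)\in W$.
Here $s$ is odd, and after a change of sign we may assume $s=1$.
Since $W\subseteq H$, each pair $(y_i,z_i)$ is $(0,1)$ or $(1,0)$.
Therefore $(s,y,z)=c(\sigma\oplus\tau)$, and so $\sigma\oplus\tau\in\mathcal A$.
The identity
\[
2\,c(\sigma\wedge\tau)=c(\sigma)+c(\tau)+c(\veczero)-c(\sigma\oplus\tau)
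\]
then shows $\sigma\wedge\tau\in\mathcal A$.

Fix $i\in[m]$. Start with $\sigma=\bigwedge_{k\in J_i}\tau^k$,
which is in $\mathcal A$ since $J_i\ne\emptyset$.
For each $k\in[\rho]\setminus J_i$ in turn,
replace $\sigma$ by $\sigma\oplus(\sigma\wedge\tau^k)$.
At the end, $\sigma_{i'}=1$ if and only if $J_{i'}=J_i$.
Since the sets are distinct, $\sigma$ is the $i$th unit vector.
Thus $\mathcal A$ contains all unit vectors, and hence $\mathcal A=\{0,1\}^m$.

A vector $(s,y,z)\in H$ whose support lies in that of $c(\tau)$
is equal to $s\,c(\tau)$.
Hence $c(\tau)$ is elementary in $W$, and Lemma~\ref{LMlocal}(1) applies.
\end{proof}

We now prove Proposition~\ref{PRforce}. Let
\[
A=\{\alpha(w^k-\bar w)\mid k=0,1,\ldots,\rho\}.
\]
This is a set of integer vectors with barycenter $\veczero$.
By \eqref{steps}, its linear span contains every $c(\tau^k)$.
Write $jA=\{ja\mid a\in A\}$.
We claim that, for every integer $j\ge0$ and every integer point $o$,
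\begin{equation}\label{expand}
o+jA\subseteq Q\ \Longrightarrow\ o+g^1+\cdots+g^j\in Q
\end{equation}
whenever each of $g^1,\ldots,g^j$ has the form $\pm c(\tau)$.

The claim is trivial for $j=0$.
Let $j\ge1$ and $a\in A$, and consider the integer point $o'=o+(j-1)a$.
By convexity, $o'+A\subseteq\overline{o+jA}\subseteq Q$.
Since $o'$ is the barycenter of $o'+A$, the smallest face of $Q$
containing $o'$ contains all of $o'+A$.
Lemma~\ref{LMbool}, applied to this face and to $o'$, gives $o'+g^1\in Q$.
As $a$ was arbitrary, we obtain $(o+g^1)+(j-1)A\subseteq Q$.
Now \eqref{expand} follows by induction on $j$.

Take $o=\alpha\ell\bar w$ and $j=\ell$.
Then $o+\ell A=\{\alpha\ell w^k\mid k=0,\ldots,\rho\}\subseteq Q$.
Every vector $(\ell,y,\ell\vecone-y)$ with $y\in\{0,\ldots,\ell\}^m$
is a sum of $\ell$ vectors $c(\tau)$, so \eqref{expand} gives the stated points.
They are distinct, and their affine hull is $H$, which has dimension $m+1$.
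This proves Proposition~\ref{PRforce}.

\subsection{Proof of Proposition~\ref{PRreal}}
\label{SCprfreal}

For $i\in[m]$ put $q_i=|D_i|+1$, and list the numbers $Rk$
with $k\in\{0,\rho\}\cup D_i$ as
\[
0=t_{i,0}<t_{i,1}<\cdots<t_{i,q_i}=R\rho .
\]
For each $i$ we introduce the $q_i+4$ variables
$x_{i,1},\ldots,x_{i,q_i},u_i,a_i,b_i,s_i$, which makes $n$ variables in total.
We abbreviate $X_{i,j}=x_{i,1}+\cdots+x_{i,j}$, with $X_{i,0}=0$.
Let $B_1$ be the polyhedron defined by the following conditions for all $i\in[m]$:
\begin{gather}
X_{i,j}\le t_{i,j}\ \ (1\le j\le q_i),\qquad
u_i+X_{i,j}\le0\ \ (0\le j<q_i),\qquad
u_i+X_{i,q_i}=0,\label{block}\\
a_i+b_i+s_i=0.\label{merge}
\end{gather}
The bounds on initial sums are those of the polytope of Stanley--Pitman \cite{SP02},
but the individual variables $x_{i,j}$ are not required to be nonnegative.
Let $B_2$ be defined by
\begin{equation}\label{second}
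a_i+\sum_{j\text{ even}}x_{i,j}=0,\qquad
b_i+\sum_{j\text{ odd}}x_{i,j}=0,\qquad
s_i+u_{i+1}=0
\qquad(i\in[m]),
\end{equation}
where $u_{m+1}$ means $u_1$.
Put $P=B_1\cap B_2$ and $S=P\cap\ZZ^n$.

We first check \MM-convexity.
Fix $i$, and index the variables in \eqref{block} by $[q_i]\cup\{u\}$.
The sets $[j]$ and $[j]\cup\{u\}$, $0\le j\le q_i$,
form a family closed under union and intersection.
Define $f([j])=t_{i,j}$ and $f([j]\cup\{u\})=0$.
The only incomparable pairs are $[j]$ and $[j']\cup\{u\}$ with $j>j'$,
and for them the submodular inequality reads $t_{i,j}\ge t_{i,j'}$.
Hence \eqref{block} is the base polyhedron of $f$.
An equation saying that a group of variables has sum zero
also defines a base polyhedron on that group.
In each of $B_1$ and $B_2$ the groups partition the variables.
Thus $B_1$ and $B_2$ are base polyhedra.
Both contain $\veczero$, so $S$ is \MM-convex and $P=\overline S$.

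The equations give $s_i=X_{i,q_i}=-u_i$ and $s_i=-u_{i+1}$.
Hence all $s_i$ have a common value $s$.
The solutions of the equations are parametrized freely by $s$
and the sums $X_{i,j}$ with $1\le j<q_i$.
A solution is integral if and only if these parameters are integers.
In these parameters $P$ is given by
\begin{equation}\label{param}
0\le s\le R\rho,\qquad X_{i,j}\le\min(s,t_{i,j})\quad(i\in[m],\ 1\le j<q_i),
\end{equation}
and $C$ is given by $s=0$ and $X_{i,j}\le0$.
In particular, $P$ is pointed.
For real $s\in[0,R\rho]$ let $v(s)$ be the point with
$X_{i,j}=\min(s,t_{i,j})$ for all $i$ and $j$.
The section of $P$ at level $s$ is $v(s)+C$, and (1) follows.

It also follows that every vertex of $P$ has the form $v(s)$.
The map $v$ is affine on each interval that has no $t_{i,j}$ in its interior,
so $s$ must be one of the numbers $t_{i,j}$.
Conversely, for $s=t_{i,j}$ the inequalities of \eqref{param}
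that are tight at $v(s)$ determine $s$ and all the other parameters.
This proves (2).

Define $\pi$ by taking the coordinates $(s_1,\,(-a_i)_{i\in[m]},\,(-b_i)_{i\in[m]})$.
By \eqref{merge} we have $\pi(P)\subseteq H$.
Suppose $P=Q+C$. Then $Q\subseteq P$.
Write $v(s)=x+d$ with $x\in Q$ and $d\in C$.
The point $x$ is at level $s$, so $x\in v(s)+C$.
Since $C$ contains no line, $d=\veczero$, and thus $v(s)\in Q$.

It remains to compute $\pi(v(Rk))$.
At $v(Rk)$, the variable $x_{i,j}$ equals the length of the intersection
of the real intervals $[0,Rk]$ and $[t_{i,j-1},t_{i,j}]$.
For $k'\in[\rho]$, the interval $[R(k'-1),Rk']$ lies in $[t_{i,j-1},t_{i,j}]$
for $j=1+|D_i\cap[k'-1]|$.
Since $1\notin J_i$, this $j$ is even if and only if $k'\in J_i$.
By \eqref{second} we get $-a_i=R\,|[k]\cap J_i|$ and $-b_i=R\,|[k]\setminus J_i|$.
Hence $\pi(v(Rk))=Rw^k$, which proves (3).

Finally, assume the hypotheses of (4), and let
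$x=\sum_{k=0}^\rho\lambda_kv(k)$ with $\sum_k\lambda_k=1$.
For every $t\in[\rho]$, the number $\sum_k\lambda_k\min(k,t)$
is one of the parameters of $x$.
Taking differences, we see that each sum $\sum_{k\ge t}\lambda_k$
is determined by $x$, and is an integer when $x$ is integral.
Thus the points $v(k)$ are affinely independent,
and an integral convex combination of them has integer coefficients.
This proves (4).

\subsection{Proof of Theorem~\ref{THset}}
\label{SCprfset}

To keep the number of irreducible points small, we arrange that $\alpha=1$.
The first coordinate of $\bar w$ is $\rho/2$, and
\[
\sum_{k=0}^{\rho}|[k]\cap J_i|=\sum_{j\in J_i}(\rho+1-j).
\]
Hence $\bar w$ is an integer vector provided that
\begin{equation}\label{zerosum}
\rho\text{ is even},\qquad \sum_{j\in J_i}j\equiv0\pmod{\rho+1}\quad(i\in[m]).
\end{equation}

Let $\rho=r-1$. Call $J\subseteq[\rho]$ {\em balanced}
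if the sum of its elements is divisible by $r$.
The number of balanced sets is
\[
N=\frac1r\sum_{\omega^r=1}\ \prod_{j=1}^{r-1}(1+\omega^j)
=\frac1r\sum_{\omega^r=1}\ \prod_{j=1}^{(r-1)/2}|1+\omega^j|^2
\ \ge\ \frac{2^{r-1}}{r},
\]
where $\omega$ runs over the complex $r$th roots of unity
and the inequality retains only the term $\omega=1$.
Since $r$ is odd, the complement of a balanced set is balanced.
Thus exactly $N/2$ balanced sets avoid the element $1$.
Let $J_1,\ldots,J_m$ be the nonempty ones among them, so that $m=N/2-1$.

The sets $D_i$ cover $[\rho-1]$.
Indeed, let $k\in[\rho-1]$.
If $k\ne(r-1)/2$, take $J=\{k,r-k\}$.
If $k=(r-1)/2$, take $J=\{k,k+2,r-1\}$,
whose three elements are distinct because $r\ge7$.
In both cases $J$ is balanced and contains $k$ but not $k+1$.
Either $J$ or its complement is some $J_i$, and then $k\in D_i$.

Take $S$ from Proposition~\ref{PRreal} with $R=1$.
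Parts (1) and (4) of that proposition give $r(S)=r$
and the structural assertions of the theorem.
We have $m\le n\le(r+3)m$, so $n=2^{\Theta(r)}$.
Let $S=T+G$ with $T$ bounded and integrally convex.
Then $Q=\overline T$ is a box-integer polytope with
$\overline S=Q+C$ and $T=Q\cap\ZZ^n$.
By Proposition~\ref{PRreal}(3), Lemma~\ref{LMproj}, and \eqref{zerosum},
we may apply Proposition~\ref{PRforce} to $\pi(Q)$ with $\alpha=\ell=1$.
This gives $|T|\ge2^{m+1}$.
Both lower bounds follow, since $m+1\ge2^{r-2}/r$ and $m\ge n/(r+3)$.

\subsection{Proof of Theorem~\ref{THtight}}
\label{SCprftight}

(1) By Lemma~\ref{LMtree}, the vertices of $\overline S$ lie in an integral box
with sides of length at most $r(S)-1$.
Let $B$ be this box enlarged by $n$ in both directions of every coordinate.
By Theorem~\ref{THmt} and Carath\'eodory's theorem,
every $z\in S$ can be written as $z=x+\sum_{j=1}^h\lambda_jd^j$.
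Here $x$ is a convex combination of vertices, $h\le n$, $\lambda_j\ge0$,
and $d^j\in C\cap\{-1,0,1\}^n$.
The point $z-\sum_j\lfloor\lambda_j\rfloor d^j$
is an integer point of $\overline S\cap B$.
Hence $S=(S\cap B)+G$.
The set $S\cap B$ is integrally convex and has at most $(r(S)+2n)^n$ points.

(2) Fix an integer $h>2/\varepsilon$. For an integer $p>h$ put $\rho=2p$.
For each subset $E\subseteq[p-1]$ with $|E|=h$, define
\[
D=E\cup\{\rho-e\mid e\in E\},\qquad
J=\{k\in[\rho]\mid |D\cap[k-1]|\text{ is odd}\}.
\]
This gives $m=\binom{p-1}{h}$ distinct nonempty subsets $J_i$ of $\{2,\ldots,\rho\}$.
The corresponding sets $D_i$ are the sets $D$, each of size $2h$.
The symmetry of $D$ gives $|D\cap[\rho-k]|=2h-|D\cap[k-1]|$.
Hence $J$ is invariant under $k\mapsto\rho+1-k$.
This map has no fixed point, so \eqref{zerosum} holds.

Take $S$ from Proposition~\ref{PRreal} with $R=p$.
It lies in dimension $n_p=(2h+5)m$ and has $r(S)=2p^2+1$.
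Arguing as in Section~\ref{SCprfset}, now with $\alpha=1$ and $\ell=p$,
we obtain $\kappa(S)\ge(p+1)^m$.

Given a large $n$, choose the largest $p$ with $n_p\le n$,
and append $n-n_p$ coordinates fixed at zero.
This preserves \MM-convexity, $r(S)$, and $\kappa(S)$.
As $n\to\infty$ we have $n_p=(1-o(1))n$ and $p=\Theta(n^{1/h})$.
Hence $r(S)=O(n^{2/h})$, which is at most $n^\varepsilon$ for large $n$, and
\[
\ln\kappa(S)\ \ge\ (1-o(1))\,\frac{n\ln n}{h(2h+5)} .
\]
Any positive $\gamma<1/(h(2h+5))$ has the required property.

\subsection{Proof of Theorem~\ref{THmnat}}
\label{SCprfmnat}

(1) Let $z\in S$, and suppose that the smallest face $F$ of $\overline S$
containing $z$ is unbounded.
Then $F$ has an unbounded edge, whose primitive direction $g\in G$
is a signed unit vector or a difference of two unit vectors.
In particular, $|g(X)|\le1$ for all $X\subseteq[n]$.
If a bound on $x(X)$ is tight at $z$, it is tight on $F$, and so $g(X)=0$.
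Every other bound has slack at least one at $z$.
Hence $z-g\in S$.

Thus all irreducible points lie on bounded faces,
and therefore in the smallest box $B$ containing the vertices.
The set $T=S\cap B$ is \Mnat-convex and satisfies $S=T+G$.
Each segment in Lemma~\ref{LMtree} changes at most two coordinates, each by one.
The side lengths $\Delta_i$ of $B$ therefore have sum at most $2(r(S)-1)$, and
\[
|T|\le\prod_{i=1}^n(1+\Delta_i)\le\prod_{i=1}^n2^{\Delta_i}\le4^{r(S)-1}.
\]

(2) Let $\rho=r-1$. Take a single block \eqref{block}
with $q_i=\rho$ and $t_{i,j}=j$, and delete the coordinate $u_i$.
This gives the \Mnat-convex set
\[
S=\{x\in\ZZ^\rho\mid 0\le x([\rho])\le\rho,\ \
x([j])\le\min(x([\rho]),j)\ \ (1\le j<\rho)\}.
\]
As in \eqref{param}, its convex hull is pointed, and its irreducible points are
the characteristic vectors of $[0],[1],\ldots,[\rho]$.
An \Mnat-convex set $T$ with $S=T+G$ thus contains $\veczero$ and $\vecone$.
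It is described by bounds on sums $x(X)$.
Every such bound that holds at $\veczero$ and at $\vecone$
holds on all of $\{0,1\}^\rho$.
Hence $|T|\ge2^{r-1}$.

\subsection{Proof of Theorem~\ref{THltwo}}
\label{SCprfltwo}

We use a standard property of a pointed Minkowski sum $P_1+P_2$.
Each vertex $v$ has a unique expression $v=p(v)+q(v)$ with $p(v)\in P_1$
and $q(v)\in P_2$, and these two points are vertices.
Each face is a sum of faces.
Hence, if $v$ and $v'$ are the ends of a bounded edge, then
\begin{equation}\label{edgesplit}
p(v)-p(v')=\lambda(v-v'),\qquad q(v)-q(v')=(1-\lambda)(v-v')
\end{equation}
for some $0\le\lambda\le1$, and the edge is parallel to an edge of $P_1$ or $P_2$.

\medskip

(1) Write $P=P_1+P_2$ with \Lnat-convex polyhedra $P_1$ and $P_2$.
The $r-1$ edges of a spanning tree on the vertices of $P$ are parallel to
the characteristic vectors of some sets $U_1,\ldots,U_{r-1}\subseteq[n]$.
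Define a subspace $W$ by the equations $x_i=x_j$ whenever $i$ and $j$ belong to
exactly the same sets $U_k$, and $x_i=0$ whenever $i$ belongs to none of them.
Then $\dim W<2^{r-1}$.

Fix a vertex $v^0$, and take an integral box $B$ containing all $p(v)$ and $q(v)$. Put
\[
Q_1=P_1\cap(p(v^0)+W)\cap B,\qquad Q_2=P_2\cap(q(v^0)+W)\cap B .
\]
These polytopes are \Lnat-convex.
By \eqref{edgesplit}, they contain all $p(v)$ and all $q(v)$, respectively.
Thus $Q=Q_1+Q_2$ lies in $P\cap(v^0+W)$ and contains all vertices of $P$.
It follows that $P=Q+C$ and $\dim Q<2^{r-1}$.

\medskip

(2) Let $\rho=r-1$.
We index the coordinates by the nonempty sets $J\subseteq[\rho]$,
and write $x_\emptyset=0$ and $s=x_{[\rho]}$.
For $J\ne\emptyset,[\rho]$, let $k(J)$ be the largest $k\in[\rho-1]$
such that exactly one of $k$ and $k+1$ belongs to $J$. Put
\[
J^-=J\cap[k(J)],\qquad J^+=J\cup\{k(J)+1,\ldots,\rho\},\qquad
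\delta_J=x_{J^+}-x_{J^-}.
\]
One of $J^+$ and $J^-$ is $J$.
The other has one fewer change of membership along $1,2,\ldots,\rho$.
By induction on the number of changes, $s$ and the $\delta_J$
form a system of coordinates for both $\RR^n$ and $\ZZ^n$. Define
\[
P=\{x\mid 0\le s\le\rho,\ \ \delta_J\ge\max(0,\,s-k(J))\ \ (J\ne\emptyset,[\rho])\},
\qquad S=P\cap\ZZ^n .
\]
The cone $C$ is given by $s=0$ and $\delta_J\ge0$, so $G$ is \Lnat-convex.

For $k=0,\ldots,\rho$ define $v^k$ by $v^k_J=|J\cap[k]|$.
This point has $s=k$ and $\delta_J=\max(0,k-k(J))$.
Hence $S$ is the disjoint union of the sets $v^k+G$,
the points $v^k$ are its irreducible points, and $P=\overline S$.
For $k\in[\rho]$, impose $\delta_J=0$ when $k(J)\ge k$,
and $\delta_J=s-k(J)$ when $k(J)<k$.
Since $k(J)$ takes every value in $[\rho-1]$,
the resulting face of $P$ is the segment from $v^{k-1}$ to $v^k$.
Thus these segments are edges, and $v^0,\ldots,v^\rho$ are the vertices of $P$.

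To see that $S$ is \LLnat-convex, consider the \Lnat-convex set
\[
S_1=\{x\in\ZZ^n\mid x_I\le x_J\ \ (I\subseteq J),\quad
x_J\le|J|,\quad s-x_J\le\rho-|J|\},
\]
where $I$ and $J$ range over all subsets of $[\rho]$.
It contains every $v^k$.
Each of its points satisfies $0\le s\le\rho$, $\delta_J\ge0$, and
\[
\delta_J\ \ge\ (s-\rho+|J^+|)-|J^-|\ =\ s-k(J).
\]
Hence $S_1\subseteq S$, and therefore $S=S_1+G$.

Now let $P=Q+C$ with $Q=Q_1+Q_2$, where $Q_1$ and $Q_2$ are \Lnat-convex polytopes.
The polytope $Q$ lies in $P$ and contains the vertices of $P$.
The segments above are therefore edges of $Q$ as well.
Write $v^k=p^k+q^k$ with vertices $p^k$ of $Q_1$ and $q^k$ of $Q_2$.
These are integer points, and $v^k-v^{k-1}$ has $s=1$.
So the coefficient $\lambda$ in \eqref{edgesplit} is $0$ or $1$
for each of these edges.
After exchanging $Q_1$ and $Q_2$ if necessary, the set
\[
K=\{k\in[\rho]\mid p^k-p^{k-1}=v^k-v^{k-1}\}
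\]
has $h\ge\rho/2$ elements, and $p^k=p^{k-1}$ for $k\in[\rho]\setminus K$.
Translate $Q_1$ and $Q_2$ by opposite integer vectors so that $p^0=\veczero$.
Then $p^k_J=|J\cap[k]|$ for all $J\subseteq K$.

For a nonempty $J\subseteq K$, the sum $\sum_{k\in K}p^k_J$
is an integer between $1$ and $h(h+1)/2$.
Hence this sum is constant on some family $\mathcal F$
of nonempty subsets of $K$ with
\[
|\mathcal F|\ \ge\ \frac{2(2^h-1)}{h(h+1)}\ \ge\ \frac{2^h}{r^2}\ \ge\ d .
\]
For distinct $I,J\in\mathcal F$, the integers $p^k_I-p^k_J$ $(k\in K)$
have sum zero and are not all zero.
One of them is therefore at least $1$.
Also $p^0_J=0$ and $p^\rho_J\ge1$.
Consequently, every bound on $x_J$ or on $x_I-x_J$ $(I,J\in\mathcal F)$
that is valid for $Q_1$ is satisfied by all $\{0,1\}$-vectors.
The projection of $Q_1\cap\ZZ^n$ to the coordinates in $\mathcal F$
is \Lnat-convex, so it is described by such bounds
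and contains $\{0,1\}^{\mathcal F}$.
Since $Q\supseteq Q_1+q^0$, the polytope $Q$ has dimension at least $d$
and contains at least $2^d$ integer points.
For a finite \LLnat-convex set $T$ with $S=T+G$,
apply this to $Q=\overline T$ and use $T=\overline T\cap\ZZ^n$.

\section{Conclusion}
\label{SCconcl}

The decomposition theorems of \cite{MT23dec} cannot be strengthened to give
an integrally convex bounded summand of polynomial, or even singly exponential,
size in the number of irreducible points.
Three questions are not settled here.
First, our general upper bound involves $n$, and we do not know whether
$\kappa(S)$ is bounded by a function of $r(S)$ alone, even for \MM-convex sets.
Second, we do not know whether the doubly exponential number of vertices
in Theorem~\ref{THpoly}(2) persists when the diameter of $Q$ is unrestricted.
Third, we have not determined the growth in $r(S)$
for \Lnat-convex and multimodular sets.

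\end{document}
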